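# How deep must a narrow Graph Neural Network be on random graphs? The role of bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

On a latent position random graph with $n$ nodes and degrees of order $d$, a fixed Graph Neural Network (GNN) computes only the functions allowed by the Weisfeiler–Lehman test. Random identifiers and positional encodings are the usual remedy, and we determine what this remedy costs. For $\log n\lesssim d=n^{o(1)}$, consider arbitrary message passing with $L$ rounds and messages of $b\le\sqrt n$ bits. We prove an all-or-nothing transition at $b\,d^L=n^{1+o(1)}$, for every continuous kernel. Below it, nothing is gained over a fixed GNN. Above it, one can compute every function that any equivariant estimator can compute from the whole graph. In particular, for ReLU networks of bounded width with random inputs, the critical depth is $\log n/\log d$. The main step shows that message passing behaves as on a Galton–Watson tree for up to twice the radius at which the graph stops being a tree. It rests on a decoupling inequality for neighborhoods that share polynomially many vertices.

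## 1 Introduction

Message-passing GNNs are at most as expressive as the Weisfeiler–Lehman (WL) test [3]. With node identifiers or random features, they become universal once they are deep and wide enough [4, 5]. The limitations known in this setting concern constructed instances: they come from worst-case distributed lower bounds [4], or from gadget graphs and a uniform Lipschitz assumption [6].

Random graphs describe typical large instances. For latent position models, Keriven and Vaiter [1] identified the space of node functions computed by GNNs with fixed parameters. They showed that Positional Encodings (PEs) enlarge it, provided that these are rescaled with $n$, and extended the universality results of [2] for several families of kernels. Their PEs require an eigendecomposition of the whole graph. This raises a question: if the network must compute its own encoding, with parameters that may depend on $n$, how large must it be to leave their function space?

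The classical tool for such questions is density evolution, which replaces the neighborhood of a node by a random tree [7, 8]. It is justified until cycles appear, at $d^L\approx\sqrt n$. Past this radius, the receptive field does contain the missing information. A lower bound must then show that this information *cannot be brought to the root*, although polynomially many cycles carry it.

Two recent results are close in spirit. Danieli and Waizer [9] show that one triangle planted in a $d$-regular tree is invisible to protocols that send much less than $\sqrt d$ bits per edge. Shen, Zhu, Peng and Huang [10], building on [11], obtain a trade-off "memory $\times$ time $\approx n$" for clustering oracles. Their lower bound concerns one processor that sees only endpoints of random walks. Neither result treats message passing on a random graph, where all nodes compute interactively and reuse the same edges in every round.

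**Contributions.** We determine the **function space of message passing at a given depth and bandwidth**, outside a critical curve (Theorem 1). It is either the space of [1] or the largest possible one. Our main result is that **density evolution remains valid as long as $b\,d^L\le n^{1-\varepsilon}$** (Theorem 2), without any regularity assumption on the layers. It follows from a decoupling inequality for overlapping neighborhoods (Theorem 3). Two PEs computed by message passing match this lower bound: filtered noise (Theorem 4) and walk counts to random anchors (Theorem 5). The lower bound also holds with virtual nodes and other global operations (Proposition 2). All proofs are in the Appendix.

## 2 Background on random graphs and message passing

We follow the notation of [1]. For a function $f$, let $\iota_Xf=[f(x_i)]_{i\le n}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_{\rm MSE}=n^{-1/2}\|\cdot\|_F$. "W.h.p." means with probability tending to one.

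**Latent position random graphs.** Let $\mathcal X$ be a compact metric space with a probability measure $P$, and let $w:\mathcal X^2\to[0,1]$ be continuous and symmetric. The adjacency matrix $A$ is generated by
$$x_i\overset{iid}{\sim}P,\qquad a_{ij}\sim{\rm Bernoulli}(\alpha_nw(x_i,x_j))\quad\text{independently for }i<j.\tag{1}$$
We put $d=n\alpha_n$ and always assume $d\ge c\log n$ for a fixed $c>0$. The node features are $Z=\iota_Xf^{(0)}$, where $f^{(0)}$ is bounded and measurable, and possibly constant. We use
$$S=A/d,\qquad W=[w(x_i,x_j)/n]_{ij},\qquad \mathbf Sf=\int w(\cdot,x)f(x)\,dP(x).$$

**Graph Neural Networks.** A GNN consists of layers
$$Z^{(r)}={\rm ReLU}\big(Z^{(r-1)}\theta_0^{(r)}+SZ^{(r-1)}\theta_1^{(r)}+1_n\theta_2^{(r)}\big),\tag{2}$$
followed by an affine map. Our lower bounds apply to a larger class.

**Definition 1.** A **scheme** of depth $L$ and bandwidth $b\ge1$ starts from $h_i^0=(Z_i,\xi_i)$, with independent uniform seeds $\xi_i\in[0,1]$. For $r=1,\dots,L$ it computes
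$$h_i^r={\rm upd}_r\big(h_i^{r-1},\{\!\{{\rm msg}_r(h_j^{r-1}):a_{ij}=1\}\!\}\big),\qquad {\rm msg}_r(\cdot)\in\{0,1\}^b.$$
The output $\Phi_i$ is a real function of $h_i^L$. All maps are arbitrary measurable maps, and may depend on $n$ and on the model.

Memory and local computation are unrestricted, so random identifiers, attention over neighbors and all aggregators are included. A GNN (2) of width $q$, with inputs and parameters bounded by $B\ge1$, is simulated within $1/n$ with bandwidth $O(qL\log(nqB))$ (Lemma 6).

## 3 Function spaces at a given depth and bandwidth

**Definition 2.** A function $f\in L^2(P)$ is **approximable** by a class of sequences of estimators if, for each $\varepsilon>0$, some sequence in the class satisfies
$$\limsup_{n\to\infty}\ \mathbb P\big(\|\Phi-\iota_Xf\|_{\rm MSE}\ge\varepsilon\big)\le\varepsilon.\tag{3}$$
We denote by $\mathcal F(L_n,b_n)$ the functions approximable by schemes of depth $L_n$ and bandwidth $b_n$.

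In [1] the probability must tend to zero. Allowing $\varepsilon$ strengthens the lower bounds and permits a bounded number of random features.

Two spaces play a role. Take the smallest closed family of square-integrable vector-valued functions that contains $f^{(0)}$ and is stable under linear combinations, composition with Lipschitz maps, and $\mathbf S$. We call its scalar part $\mathcal F_{\rm WL}$. By [1, Theorem 1], fixed GNNs with input $Z$ approximate exactly this space.

Next, let $F$ be a connected simple graph with a root $o$ and a polynomial $p_v$ at each vertex. Its rooted density is
$$t_F(x_o)=\int\prod_{v}p_v(f^{(0)}(x_v))\prod_{uv\in F}w(x_u,x_v)\prod_{v\ne o}dP(x_v).$$
Let $\mathcal F_{\rm eq}$ be the closed span of these functions. Without features, rooted densities separate exactly the orbits of the automorphism group of the purified kernel [17]. Thus $\mathcal F_{\rm eq}$ expresses universality up to the symmetries of the model.

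**Proposition 1.** *Every function approximable by randomized permutation-equivariant maps of $(A,Z)$ belongs to $\mathcal F_{\rm eq}$.*

**Theorem 1.** *Assume $d=n^{o(1)}$, $L_n\to\infty$ and $b_n\ge\log^2n$. Suppose that $d^{L_n}=n^{\lambda+o(1)}$ and $b_n=n^{\mu+o(1)}$. Then*
$$\mathcal F(L_n,b_n)=\begin{cases}\mathcal F_{\rm WL}&\text{if }\lambda+\min(\lambda,\mu)<1,\\[2pt] \mathcal F_{\rm eq}&\text{if }\lambda+\min(\lambda,\mu)>1.\end{cases}$$

The critical depth therefore depends on neither the kernel nor the target function:

| Bandwidth | Critical depth |
|---|---|
| $n^{o(1)}$ | $\log_dn$ |
| $n^\mu$, $0<\mu<1/2$ | $(1-\mu)\log_dn$ |
| $n^\mu$, $\mu\ge1/2$ | $\frac12\log_dn$ |

The last row is the usual birthday radius. The substance of the theorem is the line $\lambda+\mu=1$, where the receptive field is far from being a tree.

To state the underlying result, define a random tree $\mathsf T_n$ whose root $o$ has latent variable $x_o\sim P$. A vertex at depth $j$ with latent variable $x$ has $n-1-j$ candidate children, with independent latent variables $x'\sim P$. Each is kept with probability $\alpha_nw(x,x')$. Vertices have features and independent seeds as before.

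**Theorem 2 (Density evolution beyond the tree-like radius).** *For every $\varepsilon>0$ there are $C,n_0$, depending only on $\varepsilon$ and $c$, such that for $n\ge n_0$ and every scheme,*
$${\rm TV}\Big((x_1,\Phi_1)\text{ on the graph},\ (x_o,\Phi_o)\text{ on }\mathsf T_n\Big)\le\frac{\min\{n^\varepsilon\,b\,(Cd)^{L+2},\ (Cd)^{2L+1}\}}{n}.$$

The second term is the standard coupling bound. For the first, we show that a node cannot tell whether its neighbors live in one random graph or in independent copies. This is a communication problem, which we now state.

Let $H$ be an Erdős–Rényi graph $G(n,d/n)$ with i.i.d. marks on vertices and i.i.d. marks on pairs. A property of $(H,\mathbf u)$, where $\mathbf u$ is a tuple of vertices, is **$t$-local** if it depends only on the rooted isomorphism class of the marked graph induced within distance $t$ of $\mathbf u$.

**Theorem 3 (Decoupling).** *Let $\mathbf u,\mathbf u'$ be independent tuples of at most $d/c$ i.i.d. uniform vertices. Let $(E_\tau,E'_\tau)_{\tau\in\mathcal T}$ be finitely many pairs of $t$-local properties. Suppose that, for any two rooted marked graphs, there is exactly one $\tau$ such that the first satisfies $E_\tau$ and the second satisfies $E'_\tau$. Evaluate $E_\tau$ at $(H,\mathbf u)$ and $E'_\tau$ at $(H,\mathbf u')$. Then, for $n\ge n_0$,*
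$$\sum_{\tau}\big|\mathbb P(E_\tau\cap E'_\tau)-\mathbb P(E_\tau)\mathbb P(E'_\tau)\big|\le n^{\varepsilon-1}(Cd)^{t+1}(1+\log|\mathcal T|),$$
*where $\varepsilon>0$ is arbitrary and $C,n_0$ depend only on $\varepsilon,c$.*

The two neighborhoods share roughly $d^{2t}/n$ vertices, but the bound involves only the shared *fraction*, roughly $d^t/n$. It is also linear in this fraction. A square root would be too weak, since the errors are added over the whole computation tree.

The proof uses Razborov's rectangle method [14], with Hellinger distances as in [15], and the relative entropy form of Shearer's inequality [16]. There are two obstacles. The shared part is selected by the graph itself, and conditioning on it reveals the sizes of the neighborhoods. We handle the first by a recursion over scales, and the second by padding the neighborhoods to deterministic sizes.

## 4 Positional encodings computed by message passing

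Both constructions below give each node a code from which $w(x_i,x_j)$ can be estimated. To compute $t_F$, we then follow the edges of the graph along a spanning tree of $F$, and use the estimates for the remaining edges.

### 4.1 Filtered noise

Let $\nu\in\{-1,1\}^{n\times q}$ have independent uniform entries. For polynomials $r,r'$, set
$${\rm PE}=\big[Z,\ \sqrt n\,r(S)\nu,\ \sqrt n\,r'(S)\nu\big].\tag{4}$$
Propagated random features were proposed as PEs in [19, 20]. The factor $\sqrt n$ is the normalization found in [1] for eigenvectors.

**Theorem 4.** *Let $d\ge c\log n$, $f\in\mathcal F_{\rm eq}$ and $\varepsilon>0$. There are $q$, $C$ and a GNN, all independent of $n$, and polynomials $r,r'$ of degree at most $(1+\varepsilon)\log_dn+C$, such that this GNN with input (4) satisfies (3). If $d\ge n^\delta$ for a fixed $\delta>0$, the polynomials can also be chosen independently of $n$.*

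Since (4) is itself computed by layers (2), we obtain a sharp threshold for the standard architecture.

**Corollary 1.** *Let $d=n^{o(1)}$ and $\varepsilon\in(0,1)$. Consider GNNs (2) whose input at node $i$ is a function of $(Z_i,\xi_i)$.*

1. *With depth at most $(1-\varepsilon)\log_dn$, width $n^{o(1)}$, and inputs and parameters bounded by $\exp(n^{o(1)})$, they approximate exactly $\mathcal F_{\rm WL}$.*
2. *With depth at most $(1+\varepsilon)\log_dn$, bounded width and inputs, and parameters bounded by $n$, they approximate exactly $\mathcal F_{\rm eq}$.*

### 4.2 Walk counts to random anchors

The second PE combines distance encodings [22] with random anchors [21]: each node records its walk counts to the anchors within distance about $k$. If a fraction $n/d^{2k}$ of the nodes are anchors, two nodes begin to have anchors in common, while each records only $n/d^k$ of them. Comparing neighborhoods through their intersection is an established idea in community detection [13] and clustering oracles [10, 12].

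**Theorem 5.** *Let $d=n^{o(1)}$, $1/2<\lambda<1$ and $\mu>1-\lambda$. Every $f\in\mathcal F_{\rm eq}$ is approximable by schemes of depth at most $\lambda\log_dn$ and bandwidth at most $n^\mu$.*

### 4.3 Discussion

**Approximation power.** Consider the block model of [1] without features, with proportions $(1/3,2/3)$ and kernel $\left(\begin{smallmatrix}1/2&1/4\\1/4&3/8\end{smallmatrix}\right)$. Its degree function is constant, so $\mathcal F_{\rm WL}$ contains only constants. Its rooted triangle densities are $44/1152$ and $43/1152$, so $\mathcal F_{\rm eq}=L^2(P)$. Theorem 1 thus locates the threshold for recovering its communities.

**Global operations.** A scheme *with advice* is a family of schemes $(\Phi^a)_{a\in\{0,1\}^b}$, where the index $a$ is chosen as an arbitrary function of the graph, the seeds and the latent variables.

**Proposition 2.** *If $d=n^{o(1)}$ and $b_nd^{L_n}\le n^{1-\varepsilon}$, then schemes with advice approximate only functions in $\mathcal F_{\rm WL}$.*

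The advice can hold the states of a virtual node or the statistics of normalization layers, at finite precision. It can also hold $b$ bits of parameters trained on the same graph with all its labels.

**Polynomial filters.** In [1], a ReLU filter on the eigenvalues recovers $W$ in Frobenius norm, and the design of a cheaper filter is left open. Lemma 5 shows that a polynomial of degree $(1+\varepsilon)\log_dn+C$ suffices, for every continuous kernel. When $d\ge n^\delta$, one fixed polynomial does.

## 5 Conclusion

On sparse latent position graphs, the space of [1] describes all message passing until the product of bandwidth and receptive field reaches $n$. Once this product exceeds $n$ and the receptive field contains cycles, only the symmetries of the model remain as an obstruction. We have not described the critical curve itself, nor graphs of bounded degree. For polynomial degrees, our bounds on the depth of narrow networks differ by an additive constant. Whether training finds the networks constructed here is also open.

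## References

[1] N. Keriven, S. Vaiter. What functions can Graph Neural Networks compute on random graphs? The role of Positional Encoding. arXiv:2305.14814, 2023.

[2] N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. NeurIPS, 2021.

[3] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[4] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[5] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[6] R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

[7] T. Richardson, R. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. IEEE Trans. Inf. Theory, 2001.

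[8] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391, 2023.

[9] Y. Danieli, T. Waizer. A nearly logarithmic lower bound for triangle detection in CONGEST. arXiv:2612.20743, 2026.

[10] R. Shen, X. Zhu, P. Peng, Z. Huang. Sublinear spectral clustering oracle with little memory. arXiv:2604.14981, 2026.

[11] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

[12] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA, 2021.

[13] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. FOCS, 2015.

[14] A. Razborov. On the distributional complexity of disjointness. Theor. Comput. Sci., 1992.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.

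[16] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Struct. Algorithms, 2015.

[17] L. Lovász, B. Szegedy. The automorphism group of a graphon. J. Algebra, 2015.

[18] J. Hladký, E. K. Hng, A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.

[19] M. Eliasof et al. Graph positional encoding via random feature propagation. arXiv:2303.02918, 2023.

[20] C. Kanatsoulis et al. Learning efficient positional encodings with graph neural networks. arXiv:2502.01122, 2025.

[21] J. You, R. Ying, J. Leskovec. Position-aware graph neural networks. ICML, 2019.

[22] P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. NeurIPS, 2020.

[23] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist., 2015.

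[24] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. Bernoulli, 2000.

## A Proofs of Sec. 3

Throughout, $n$ is large. The constant $C$ may change from line to line, but never depends on $n$, the depth or the bandwidth. We write $N[U]$ for $U$ together with its neighbors, and $H[U]$ for the induced marked graph.

Let $\Delta=\lceil C_0d\rceil$, and let $\mathcal G$ be the event that all degrees are less than $\Delta$. By Chernoff's bound, we can choose $C_0\ge\max(4,1/c)$ so that $\mathbb P(\mathcal G^c)\le n^{-10}$. On $\mathcal G$, a ball of radius $r$ has at most $\Delta^r$ vertices. Fix $\varepsilon\in(0,1)$ and $\rho=\lceil13/\varepsilon\rceil$.

### A.1 Information seen by an exploration

Let $\omega=(\omega_e)$ be a finite family of random variables, called *items*. Each possible value of an item has a *support*, which is a set of at most $\rho+1$ vertices. For $U\subset[n]$, we obtain $\omega^U$ by erasing every item whose support misses $U$. Given two laws $\mathsf Q\ll\mathsf P$ of $\omega$, let ${\rm KL}(Y)$ be the relative entropy of the $\mathsf Q$-law of $Y$ with respect to its $\mathsf P$-law.

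**Lemma 1.** *Let $\mathsf P$ be a product measure and let $U$ be fixed. Let $U'\subset U$ be random, independent of $\omega$, with $\mathbb P(v\in U')\le\gamma$ for all $v$. Then*
$$\mathbb E_{U'}{\rm KL}(\omega^{U'})\le7(\rho+1)\gamma\,{\rm KL}(\omega^U).$$

*Proof.* Suppose first that there is one item. Let $p,q$ be the laws of $\omega^U$ under $\mathsf P,\mathsf Q$. Put $g=dq/dp$ and $\phi(x)=x\log x-x+1\ge0$. We use the elementary inequalities
$$\phi(x)\le(x-1)^2\le\tfrac{2x+4}3\,\phi(x).$$
Let $B$ be the set of values whose support meets $U'$. Each value belongs to $B$ with probability at most $\gamma'=(\rho+1)\gamma$. We have
$${\rm KL}(\omega^{U'})=\int_B\phi(g)\,dp+p(B^c)\,\phi\Big(\frac{q(B^c)}{p(B^c)}\Big).$$
If $p(B)\le1/2$, the last term is at most $2(q(B)-p(B))^2$. By Cauchy–Schwarz and $\int\frac{2g+4}3dp=2$, this is at most $4\int_B\phi(g)\,dp$. This case thus contributes at most $5\gamma'{\rm KL}(\omega^U)$ in expectation. The case $p(B)>1/2$ has probability at most $2\gamma'$, and there we use ${\rm KL}(\omega^{U'})\le{\rm KL}(\omega^U)$.

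For several items, expand ${\rm KL}(\omega^{U'})$ by the chain rule. Since $\mathsf P$ is a product, convexity shows that the term of item $e$ can only increase if we condition on $\omega^U_{<e}$ instead of $\omega^{U'}_{<e}$. Apply the one-item bound to each conditional law and sum over $e$. ∎

Now suppose that the items encode a marked graph $H$, in such a way that $\omega^U$ determines $N[U]$ and $H[U]$. Let $\Delta^{t+1}\le n$. A *probe* $\sigma=(\sigma_0,\dots,\sigma_t)$ consists of independent uniform sequences of distinct vertices, where $\sigma_s$ has length $\Delta^{s+1}$. It is independent of $\omega$, and explores the sets
$$U_0(\sigma)=\sigma_0,\qquad U_s(\sigma)=N[U_{s-1}(\sigma)]\cup\sigma_s.$$

**Lemma 2.** *Let $\mathsf P$ be a product measure. Suppose that $\mathsf Q\le e^\beta\mathsf P$ with $\beta\ge1$, and that $\mathsf Q(\mathcal G)=1$. Then*
$$\mathbb E_\sigma{\rm KL}\big(\omega^{U_t(\sigma)}\big)\le\eta\beta,\qquad \eta=n^{2\varepsilon-1}(Cd)^{t+1}.$$

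*Proof.* For a fixed graph in $\mathcal G$, a vertex lies in $U_t(\sigma)$ only if some $\sigma_s$ meets its ball of radius $t-s$. This has probability at most $\delta=(t+1)\Delta^{t+1}/n$. We may assume $\delta\le n^{-\varepsilon}$, since every divergence here is at most $\beta$.

Take $k$ independent probes, with $k\delta\le n^{-\varepsilon}$. Put
$$U_r=\bigcup_{j\le k}U_r(\sigma^j),\qquad Y_r=\omega^{U_r},\qquad J_r(k)=\mathbb E\,{\rm KL}(Y_r),$$
with $Y_{-1}$ trivial and $J_{-1}=0$. Given the probes, $Y_r$ determines $Y_{r-1}$, and $Y_{r-1}$ determines every $U_r(\sigma^j)$. The event $\{U_{r-1}=U\}$ is determined by $\omega^U$. On this event, conditioning on $Y_{r-1}$ is the same as conditioning on $\omega^U$. Hence $\mathsf P(\cdot\mid Y_{r-1})$ is still a product measure.

Let $D$ be the divergence between the two conditional laws of $Y_r$ given $Y_{r-1}$. Expectations below are over $\mathsf Q$ and the probes. The chain rule gives $\mathbb ED\le J_r(k)$.

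*Overlaps.* Let $\mathcal E$ be the event that some vertex lies in more than $\rho$ of the sets $U_r(\sigma^j)$. It is determined by the probes and $Y_{r-1}$, and has probability $p\le n(k\delta)^{\rho+1}\le n^{-12}$. If $g$ is the likelihood ratio of $Y_{r-1}$, then $D\le\beta+\log(1/g)$ and $\mathbb E[1/g]\le1$. By Jensen's inequality,
$$\mathbb E[D1_{\mathcal E}]\le p\beta+p\log(1/p)\le n^{-11}\beta.$$

*Recursion.* Fix an integer $K$ with $21\rho(\rho+1)\le K^\varepsilon$, and put $\theta=7\rho(\rho+1)/K<1$. Suppose that $K$ divides $k$, and select $k/K$ of the probes uniformly. Let $U'_r$ be the set they explore. Outside $\mathcal E$, each vertex lies in $U_r'$ with probability at most $\rho/K$ over this selection. Apply the chain rule to $(Y_{r-1},\omega^{U'_r})$, and Lemma 1 conditionally on $Y_{r-1}$. This gives
$$J_r(k/K)\le J_{r-1}(k)+\theta J_r(k)+n^{-11}\beta.\tag{5}$$

Let $I$ be the largest integer with $K^I\delta\le n^{-\varepsilon}$, so that $K^I\le n$. We claim that
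$$J_r(K^{I-i})\le\beta\,3^i\theta^{i-r}\qquad(0\le i\le I,\ 0\le r\le t).$$
For $i=0$ this follows from $J_r\le\beta$. In passing from $i$ to $i+1$, each term on the right of (5) is at most $\beta3^i\theta^{i+1-r}$, because $n^{-11}\le K^{-I}\le\theta^I$. This proves the claim. Therefore
$$J_t(1)\le\beta(3\theta)^I\theta^{-t}\le\beta\,n^\varepsilon K^{-I}K^t\le\beta\,n^{2\varepsilon}K^{t+1}\delta.\qquad∎$$

### A.2 Proof of Theorem 3

We may assume $\Delta^{t+1}\le n^{1-\varepsilon}$, since otherwise the bound is trivial. Condition on the pattern of repetitions within each tuple, and append unused vertices. The two patterns are independent, so by the triangle inequality it suffices to treat independent uniform tuples of exactly $\Delta$ distinct vertices each.

**Step 1: padded neighborhoods.** We construct $V_0\subset\dots\subset V_t$ with $V_0=\mathbf u$ and $|V_s|=\Delta^{s+1}$. Write $\Lambda_0=V_0$, $\Lambda_s=V_s\setminus V_{s-1}$ and $m_s=|\Lambda_s|$.

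At stage $s\ge1$, reveal for each $v\notin V_{s-1}$ its set $\pi_v$ of neighbors in $\Lambda_{s-1}$. These pairs have not been examined before. The number $k_s$ of nonempty sets is therefore binomial, with a deterministic mean $\bar k_s$ that satisfies
$$dm_{s-1}/2\le\bar k_s\le dm_{s-1}\le m_s/3.$$
The stage *succeeds* if $|k_s-\bar k_s|\le6\sqrt{\bar k_s\log n}$ and $|\pi_v|\le\rho$ for all $v$. Since $\bar k_s\gtrsim\log^2n$, success implies $k_s\le m_s$. We then complete $N[V_{s-1}]$ to $V_s$ with uniformly chosen vertices.

Put $\ell=(\mathbf u,V_1,\dots,V_t)$ if all stages succeed, and $\ell=\dagger$ otherwise. Chernoff's bound and $dm_{s-1}/n\le n^{-\varepsilon}$ give $\mathbb P(\ell=\dagger)\le3tn^{-12}\le n^{-10}$.

Call a pair *forbidden* if it joins $V_{s-1}$ to $V_s^c$ for some $1\le s\le t$. For $\ell\ne\dagger$,
$$\mathbb P(\ell\mid H)={\rm const}\cdot1\{\text{no forbidden pair is an edge}\}\cdot\prod_{s=1}^t\frac{1\{\text{stage $s$ succeeds}\}}{\binom{n-|V_{s-1}|-k_s}{m_s-k_s}}.\tag{6}$$
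When the first indicator equals one, the last product depends only on $H[V_t]$.

**Step 2: conditional independence.** Construct $\ell'$ from $\mathbf u'$ in the same way, independently given $H$. Define
$$R=\big(\ell,\ \ell',\ H[V_t\cap V_t']\big),$$
with $R=\dagger$ if either construction fails. By (6), the law of $H$ given $(\ell,\ell')$ is a product measure multiplied by a function of $H[V_t]$ and a function of $H[V'_t]$. Once $H[V_t\cap V'_t]$ is fixed, these two functions involve disjoint variables. Hence $H[V_t]$ and $H[V'_t]$ are independent given $R\ne\dagger$. They contain the two neighborhoods of radius $t$. For $t$-local events $E$ at $\mathbf u$ and $E'$ at $\mathbf u'$, we obtain
$$\mathbb P(E\cap E'\mid R)=\mathbb P(E\mid R)\,\mathbb P(E'\mid R)\qquad\text{on }\{R\ne\dagger\}.\tag{7}$$

**Step 3: a product reference measure.** Given $\ell\neq\dagger$, encode $H$ by the following items:

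- each vertex mark, supported on its vertex;
- each pair mark, supported on its pair;
- for $v\in\Lambda_s$ with $s\ge1$, the set $\pi_v\subset\Lambda_{s-1}$, supported on $\{v\}\cup\pi_v$;
- the edge indicator of each remaining non-forbidden pair, supported on that pair.

Then $\omega^U$ determines $N[U]$ and $H[U]$.

Define a product measure $\mathsf P_\ell$ as follows. Marks and edge indicators have their original laws. For $v\in\Lambda_s$, the set $\pi_v$ is nonempty with probability $q_s=\bar k_s/m_s\le1/3$. If nonempty, it is a Bernoulli$(d/n)$ subset of $\Lambda_{s-1}$ conditioned to have size in $[1,\rho]$.

By (6), the measures $\mathbb P(\cdot\mid\ell)$ and $\mathsf P_\ell$ agree conditionally on $(k_1,\dots,k_t)$. Under $\mathsf P_\ell$, the $k_s$ are independent with laws ${\rm Bin}(m_s,q_s)$. For a successful value $k$, the method-of-types bound and ${\rm KL}\le\chi^2$ give
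$$\mathsf P_\ell(k_s=k)\ge\frac1{m_s+1}\exp\Big(-\frac{(k-\bar k_s)^2}{\bar k_s(1-q_s)}\Big)\ge n^{-55}.$$
Consequently,
$$\mathbb P(\cdot\mid\ell)\le n^{55t}\,\mathsf P_\ell.\tag{8}$$

**Step 4: a local event says little about $R$.** Let $\tilde E=E\cap\mathcal G\cap\{\ell\ne\dagger\}$, and assume $\mathbb P(\tilde E)>0$. Let $\mathsf R$ be the law of $R$, and $\mathsf R_E$ its law given $\tilde E$. Let $\mathsf R^0$ be its law when $\ell$ is uniform, $H\sim\mathsf P_\ell$, and $\ell'$ is built from $H$ as usual.

All values $\ell\ne\dagger$ are equivalent under relabelling, because the sizes $|V_s|$ are deterministic. Since $\tilde E$ is invariant, $\ell$ is uniform given $\tilde E$, and $\mathbb P(\tilde E\mid\ell)\ge\mathbb P(\tilde E)$. By (8),
$$\mathbb P(\cdot\mid\ell,\tilde E)\le\frac{n^{55t}}{\mathbb P(\tilde E)}\,\mathsf P_\ell.$$

We can generate $\ell'$ from an independent probe: take $\mathbf u'=\sigma_0$, and pad at stage $s$ with the first available vertices of $\sigma_s$. By induction $V_s'\subset U_s(\sigma)$, so $R$ is a function of $(\ell,\sigma,\omega^{U_t(\sigma)})$. Lemma 2 and data processing give
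$${\rm KL}(\mathsf R_E\|\mathsf R^0)\le\eta\Big(\beta_0+\log\frac1{\mathbb P(\tilde E)}\Big),\qquad\beta_0=1+55t\log n.$$
This applies also to the sure event $\Omega$, for which ${\rm TV}(\mathsf R_\Omega,\mathsf R)\le2n^{-10}$.

Let $h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. Then $h$ is a metric and $h^2\le\min({\rm KL},2\,{\rm TV})$. The triangle inequality through $\mathsf R^0$ and $\mathsf R_\Omega$ yields
$$h^2(\mathsf R_E,\mathsf R)\le C\eta\Big(\beta_0+\log\frac1{\mathbb P(\tilde E)}\Big).\tag{9}$$
Exchanging the two constructions gives the same bound for $\tilde E'=E'\cap\mathcal G\cap\{\ell'\ne\dagger\}$.

**Step 5: conclusion.** Put $a=d\mathsf R_E/d\mathsf R$, $a'=d\mathsf R_{E'}/d\mathsf R$ and $p=\mathbb P(\tilde E)\mathbb P(\tilde E')$. We have $\mathbb P(E\mid R)\ge\mathbb P(\tilde E)\,a(R)$, and likewise for $E'$. Moreover,
$$aa'\ge2\sqrt{aa'}-1=a+a'-1-(\sqrt a-\sqrt{a'})^2.$$
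Integrating (7) over $R\ne\dagger$ gives
$$\mathbb P(E\cap E')\ge p\,\big(1-\mathsf R_E(\dagger)-\mathsf R_{E'}(\dagger)-h^2(\mathsf R_E,\mathsf R_{E'})\big).$$
Since $\mathsf R_E(\dagger)\le2\mathsf R(\dagger)+2h^2(\mathsf R_E,\mathsf R)$, inequality (9) implies
$$\mathbb P(E\cap E')\ge p-C\eta\,p\,\big(\beta_0+\log(1/p)\big).\tag{10}$$
This also holds trivially when $p=0$.

Apply (10) to each $\tau$. The numbers $\mathbb P(E_\tau)\mathbb P(E'_\tau)$ sum to one and dominate the $p_\tau$, whose sum is $\mathbb P(\tilde\Omega)^2\ge1-4n^{-10}$. Also $\sum_\tau p_\tau\log(1/p_\tau)\le1+\log|\mathcal T|$. Hence
$$\sum_\tau\big(\mathbb P(E_\tau)\mathbb P(E'_\tau)-\mathbb P(E_\tau\cap E'_\tau)\big)_+\le C\eta\,(\beta_0+\log|\mathcal T|).$$
The numbers $\mathbb P(E_\tau\cap E'_\tau)$ also sum to one, so the sum of absolute differences is twice the left side. This proves the theorem with $3\varepsilon$ in place of $\varepsilon$. ∎

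### A.3 Proof of Theorem 2

We may assume $\Delta^L\le n$. For $n-L\le N\le n$, let $H_N$ be $G(N,\alpha_n)$ with vertex marks $(x_v,\xi_v)$ and uniform pair marks $y_{uv}\in[0,1]$. An edge is *real* if $y_{uv}\le w(x_u,x_v)$, and the scheme uses only real edges. For $N=n$ this is the model (1).

Let $T_N$ be the tree, marked in the same way, whose root has ${\rm Bin}(N-1,\alpha_n)$ children, each the root of an independent $T_{N-1}$. In $T_n$, the real component of the root is $\mathsf T_n$.

A *tester* at a vertex $v$ is a deterministic external agent. It sees the mark of $v$ and decides whether to act as an additional neighbor. If it does, it sends $v$ one message per round, depending on that mark and on the earlier messages of $v$. The *view* of $v$ at time $t$ consists of its mark and the multisets received from its real neighbors in rounds $1,\dots,t$. Given the tester, this view determines $h_v^t$ and the messages of $v$ up to round $t+1$.

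Let $e_t(N)$ be the supremum, over testers, of the total variation distance between the view of a uniform vertex of $H_N$ and that of the root of $T_N$. Then $e_0(N)=0$. We show that
$$e_t(N)\le\Delta\,e_{t-1}(N-1)+n^{\varepsilon-1}\,b\,(Cd)^{t+2}.\tag{11}$$

Fix a tester. Condition on the mark of $v$, on its number $k$ of neighbors, real or not, and on the marks of its $k$ edges, listed in random order. These have the same law in both models, and $k<\Delta$ except with probability $n^{-10}$. In $H_N$, the neighbors $v_1,\dots,v_k$ are then distinct uniform vertices of an independent copy of $H_{N-1}$.

Let $\tau$ record what each $v_i$ sends to $v$ in rounds $1,\dots,t$, with a blank symbol if the edge is not real. There are at most $(2^b+1)^{kt}$ such transcripts, and $\tau$ determines the view. The first $r-1$ rounds of $\tau$ prescribe the message of $v$ in round $r$.

Let $E^i_\tau$ be the following property of a marked graph rooted at $v_i$: when $v$ is attached to $v_i$ alone and sends the messages prescribed by $\tau$, the answers of $v_i$ are those in $\tau$. This property is $(t-1)$-local. For any $k$ rooted marked graphs, induction on the round shows that exactly one $\tau$ satisfies all the $E^i_\tau$. We call it the *consistent* transcript. We now make three replacements.

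1. Take the $v_i$ independent and uniform, and replace the actual transcript by the consistent one. Nothing changes if their mutual distances in $H_{N-1}$ are at least $t$. The cost is at most $C\Delta^{t+1}/n+n^{-10}$.

2. For $j=k,\dots,2$, give $v_j$ its own independent copy of $H_{N-1}$. At step $j$, condition on the rooted graphs of $v_{j+1},\dots,v_k$. Apply Theorem 3, with $N-1\ge n/2$ vertices and a smaller $c$, to
$$\mathbf u=(v_1,\dots,v_{j-1}),\quad\mathbf u'=v_j,\quad E_\tau=\bigcap_{i\ne j}E^i_\tau,\quad E'_\tau=E^j_\tau.$$
The total cost is at most $\Delta\,n^{\varepsilon-1}(Cd)^t\big(1+\Delta t(b+1)\big)$.

3. Replace the $k$ independent graphs by copies of $T_{N-1}$, one at a time. Conditionally on all the other components, $v$ acts as a tester at $v_i$, and $\tau$ is a function of the view of $v_i$ at time $t-1$. Each replacement costs at most $e_{t-1}(N-1)$.

The resulting law is that of the transcript at the root of $T_N$. This proves (11), and iterating it gives the first bound of the theorem.

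For the second bound, explore $H_n$ breadth-first from vertex $1$, as long as at most $M=\Delta^L$ vertices have been found. Each explored vertex has an extra edge to a known vertex with probability at most $\alpha_nM$. Its number of new neighbors can be coupled with the corresponding offspring number in $T_n$, except with probability $\alpha_nM$. The coupling thus fails with probability at most $2\alpha_nM^2+n^{-10}$. ∎

### A.4 Proofs of Proposition 1 and Theorem 1

Write $[\cdot]_M$ for clipping to $[-M,M]$, and let $u$ be a uniform vertex.

**Lemma 3.** *Let $\mathcal F\subset L^2(P)$ be closed. Suppose that, for every sequence in a class of estimators, $(x_u,\Phi_u)$ is within $o(1)$ in total variation of a pair $(x,\Psi)$ such that $x\sim P$ and $\mathbb E[[\Psi]_M\mid x]\in\mathcal F$ for all $M$. Then the class approximates only functions in $\mathcal F$.*

*Proof.* Clipping is $1$-Lipschitz, so (3) gives
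$$\limsup_n\mathbb E\big([\Phi_u]_M-[f(x_u)]_M\big)^2\le\varepsilon^2+4M^2\varepsilon.$$
The same bound holds for $(x,\Psi)$. By Jensen's inequality, it bounds the squared distance from $[f]_M$ to $\mathcal F$. Let $\varepsilon\to0$, then $M\to\infty$. ∎

*Proof of Proposition 1.* By equivariance, we can take $(x,\Psi)=(x_1,\Phi_1)$. Sum over adjacency matrices and expand the factors $1-\alpha_nw$. This writes $\mathbb E[[\Phi_1]_M\mid x_1]$ as a finite linear combination of functions
$$\int\psi\big(f^{(0)}(x_1),\dots,f^{(0)}(x_n)\big)\prod_{ij\in F}w(x_i,x_j)\,dP(x_2)\cdots dP(x_n),$$
with $\psi$ bounded and $F$ a simple graph on $[n]$. The features are bounded, so $\psi$ is an $L^2$ limit of polynomials. For a monomial, the components of $F$ that avoid vertex $1$ contribute constants, and the remaining component gives a rooted density. Lemma 3 applies with $\mathcal F=\mathcal F_{\rm eq}$. ∎

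The next lemma is a form of the known link between branching processes and fractional isomorphism [18].

**Lemma 4.** *On $\mathsf T_n$, every scheme satisfies $\mathbb E[[\Phi_o]_M\mid x_o]\in\mathcal F_{\rm WL}$.*

*Proof.* The space $\mathcal F_{\rm WL}$ is a closed vector sublattice of $L^2(P)$ containing the constants. It therefore equals $L^2(\mathcal A)$ for some $\sigma$-algebra $\mathcal A$, and $f^{(0)}$ is $\mathcal A$-measurable.

Let $\Gamma^{N,t}_x$ be the law of the real component of the root of $T_N$ up to depth $t$, given $x_o=x$, keeping only the features and seeds. We show by induction that $x\mapsto\Gamma^{N,t}_x(B)$ is $\mathcal A$-measurable for every event $B$. This is clear for $t=0$. For $t\ge1$, each of the $N-1$ candidates independently produces a real child with subtree in $B$ with probability
$$\alpha_n\,\mathbf S\big[\Gamma^{N-1,t-1}_\cdot(B)\big](x).$$
This function is $\mathcal A$-measurable, because $\mathbf S$ preserves $\mathcal F_{\rm WL}$. The claim follows for product events, then for all events by the monotone class theorem. Finally, $\Phi_o$ is a function of this observed tree at depth $L$. ∎

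*Proof of Theorem 1.* We have $L_n=o(\log n)$, so $C^{L_n}d^2=n^{o(1)}$. If $\lambda+\min(\lambda,\mu)<1$, the bound of Theorem 2 tends to zero for small $\varepsilon$. Lemmas 3 and 4 then give $\mathcal F(L_n,b_n)\subset\mathcal F_{\rm WL}$. Conversely, fixed GNNs approximate $\mathcal F_{\rm WL}$ by [1, Theorem 1], and they need bandwidth $O(\log n)$ by Lemma 6.

Now suppose $\lambda+\min(\lambda,\mu)>1$. Proposition 1 gives $\mathcal F(L_n,b_n)\subset\mathcal F_{\rm eq}$. If $\mu>0$, the reverse inclusion follows from Theorem 5, with exponents slightly below $\min(\lambda,1)$ and $\mu$. If $\mu=0$, then $\lambda>1$. We use Corollary 1(2), whose networks need bandwidth $O(\log_dn\cdot\log n)=o(\log^2n)$. ∎

## B Proofs of Sec. 4

Constants may now depend on the model, the target function and the accuracy.

### B.1 A polynomial filter

**Lemma 5.** *Let $g$ be a polynomial divisible by $x^2$, and let $\varepsilon,\zeta>0$. There are $C$, $m_0$ and polynomials $r_m(x)=x^m\tilde r_m(x)$ such that:*

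- *$\deg r_m\le(1+\varepsilon)m+C$, and the absolute values of the coefficients of $r_m$ sum to at most $C^m$;*
- *for every sequence $m=m_n\ge m_0$ with $d^m\ge n^{1+\varepsilon}$, w.h.p. $\|r_m(S)-g(W)\|_F\le\zeta$.*

The proof uses only $\|W\|_F\le2$ and the two conclusions of Theorem 6 in App. C.

*Proof.* Choose small $0<a_1<a_2<a_3$ such that $\mathbf S$ has no eigenvalue with modulus in $[a_1,a_3]$. Let $s_1,\dots,s_R$ be its eigenvalues of larger modulus, with multiplicity. By Theorem 6 and Weyl's inequality, w.h.p. both $S$ and $W$ have $R$ eigenvalues within $o(1)$ of the $s_i$, and all others in $(-a_1,a_1)$.

Put $u(x)=\prod_i(1-x/s_i)$. Let $D\ge1$ bound $|u|$ and $1/|u|$ on the complex disc of radius $a_3$. Choose $\delta>0$ with $R\delta\le\varepsilon$ and $D^{2\delta}\le a_3/a_2$, and put $\kappa=\lceil\delta m\rceil$. Let $T$ be the Taylor polynomial of $u^{-\kappa}$ at zero of order $m-1$. Define
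$$\chi_m=1-u^\kappa T,\qquad r_m=g\chi_m.$$
Then $x^m$ divides $\chi_m$. By Cauchy's estimate, the $j$th Taylor coefficient of $u^{-\kappa}$ has modulus at most $D^\kappa a_3^{-j}$. This gives the bounds on the degree and the coefficients. It also gives
$$|\chi_m(x)|\le C(|x|/a_2)^m\ \text{ for }|x|\le a_1,\qquad|1-\chi_m(x)|\le(C|x-s_i|^\delta)^m\ \text{ near }s_i.$$

Let $\bar g$ be continuous, zero on $[-a_1,a_1]$, and equal to $g$ outside $(-a_3,a_3)$. W.h.p., $\|\bar g(W)-g(W)\|_F\le C_ga_1$, where $C_g$ depends only on $g$. This is at most $\zeta/3$ if $a_1$ was chosen small enough. The matrix $\bar g(S)-\bar g(W)$ has rank at most $2R$. Its operator norm tends to zero, by uniform polynomial approximation of $\bar g$, and hence so does its Frobenius norm.

It remains to bound $\|r_m(S)-\bar g(S)\|_F^2$. The $R$ large eigenvalues contribute $o(1)$. The eigenvalues of modulus at most $2\|S-W\|$ contribute at most $n(C/d)^m=o(1)$. By Weyl's inequality, each remaining eigenvalue is at most twice the corresponding eigenvalue of $W$ in modulus. These contribute at most $C\|W\|_F^2(a_1/a_2)^{2m}$, which is below $\zeta^2/9$ for $m_0$ large. ∎

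For every $\zeta>0$, there is a polynomial $g$ divisible by $x^2$ such that, in Hilbert–Schmidt norm,
$$\|\mathbf S^2g(\mathbf S)-\mathbf S\|_{\rm HS}<\zeta.\tag{12}$$
Indeed, take $x^2g(x)=x\big(1-(1-x^4)^j\big)$ with $j$ large. We then have $\|W^2g(W)-W\|_F\le\zeta$ w.h.p. To see this, expand the squared norm into normalized sums over closed walks and apply the law of large numbers.

In the next two proofs, it suffices to approximate one density $t_F$, since finitely many can be computed in parallel. Fix a spanning tree $T$ of $F$. We write $O_F(\cdot)$ for bounds whose constants do not depend on $\zeta$.

### B.2 Proofs of Theorem 4 and Corollary 1

**Estimating the kernel.** Fix $\zeta\in(0,1)$ and $g$ as in (12). Apply Lemma 5 to $g$ and to $x^2$, with $m=\max(m_0,\lceil(1+\varepsilon)\log_dn\rceil)$. If $d\ge n^\delta$, we may take a constant $m$ instead. With a small enough accuracy in that lemma, we obtain $r,r'$ such that w.h.p.
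$$\|r(S)r'(S)-W\|_F\le2\zeta,\qquad\|r(S)\|_F+\|r'(S)\|_F\le C.$$
Their degrees are as claimed, after decreasing $\varepsilon$.

Put $\Psi=\sqrt n\,r(S)\nu$ and $\Psi'=\sqrt n\,r'(S)\nu$. Given the graph, $\Psi\Psi'^\top/(nq)$ is an average of $q$ independent matrices with mean $r(S)r'(S)$. Its variance in Frobenius norm is at most $3\|r(S)\|_F^2\|r'(S)\|_F^2/q$. Moreover $\mathbb E_\nu\|\Psi\|_{\rm MSE}^2=q\|r(S)\|_F^2$, and likewise for $\Psi'$.

Let $z_i=(Z_i,[\Psi_i]_M,[\Psi'_i]_M)$, and let $\hat w(z_i,z_j)$ be $\langle[\Psi_i]_M,[\Psi'_j]_M\rangle/q$ clipped to $[0,1]$. Choose $q$ large, then $M$ large. By Markov's inequality, with probability at least $1-\zeta-o(1)$, the average above is within $\zeta$ of its mean and at most $\zeta n$ rows are clipped at level $M$. In that case,
$$\frac1{n^2}\sum_{i,j}|\hat w(z_i,z_j)-w(x_i,x_j)|\le5\zeta.\tag{13}$$

**Computing the density.** Let $\Theta((z_v)_{v\in F})$ be the product of the factors $p_v(Z_v)$, and of the factors $\hat w(z_u,z_v)$ over the edges of $F\setminus T$, oriented arbitrarily. It is continuous on a compact cube. For a matrix $B$, set
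$$\mathsf t(B,\Theta)_i=\sum_{\varphi:V(F)\to[n],\ \varphi(o)=i}\Theta\big((z_{\varphi(v)})_v\big)\prod_{uv\in T}B_{\varphi(u)\varphi(v)}.$$
Let $\tilde\Theta$ be a polynomial within $\zeta$ of $\Theta$ on the cube. W.h.p. the row sums of $S$ and $W$ are at most $C_0+1$. For both matrices, replacing $\Theta$ by $\tilde\Theta$ thus changes each entry by $O_F(\zeta)$.

Each monomial of $\tilde\Theta$ factors over the vertices of $F$. Hence $\mathsf t(B,\tilde\Theta)$ is computed from the leaves to the root by a fixed number of linear combinations, entrywise products and multiplications by $B$. All intermediate values are bounded. This has two consequences:

- approximating the products by ReLU networks, a fixed GNN computes $\mathsf t(S,\tilde\Theta)$ from (4), within $\zeta$ in every entry;
- replacing $S$ by $W$ one occurrence at a time gives $\|\mathsf t(S,\tilde\Theta)-\mathsf t(W,\tilde\Theta)\|_{\rm MSE}\le C\|S-W\|\to0$.

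The entries of $W$ are at most $1/n$. By (13), replacing $\hat w$ by $w$ in $\mathsf t(W,\Theta)$ costs $O_F(\zeta)$ in mean absolute error. The resulting vector converges to $\iota_Xt_F$ by the law of large numbers. The output and the target are $O_F(1)$ entrywise, so the error is $O_F(\sqrt\zeta)$ in MSE norm. This proves Theorem 4. ∎

For Corollary 1(2), Horner's rule and the identity $x={\rm ReLU}(x)-{\rm ReLU}(-x)$ compute (4) with bounded width and one layer per degree. The parameters are at most $\sqrt n\,C^m\le n$, and the additive constant in the depth is $o(\log_dn)$. Proposition 1 gives the reverse inclusion.

For Corollary 1(1), Lemma 6 gives a scheme of bandwidth $n^{o(1)}$, to which Theorem 2 and Lemmas 3 and 4 apply. The reverse inclusion is [1, Theorem 1]. ∎

### B.3 Proof of Theorem 5

Choose $\lambda'$ with $\max(1/2,1-\mu)<\lambda'<\lambda$. Then choose $\varepsilon>0$ such that
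$$1+\varepsilon<2\lambda',\qquad(1+2\varepsilon)\lambda'<\lambda,\qquad1-\lambda'+3\varepsilon<\mu.$$
Put $k=\lceil\lambda'\log_dn\rceil$ and $\vartheta=n^{1-2\lambda'+\varepsilon}$. Then $k\to\infty$, $C^k=n^{o(1)}$ and $d^k\le n$.

Each node draws an identifier of $\lceil3\log_2n\rceil$ bits, and w.h.p. these are distinct. It also joins $V^0$ or $V^1$ by a fair coin, and becomes an anchor with probability $\vartheta$. We compute the outputs on $V^1$; the same procedure runs in parallel with the roles exchanged.

Let $S_{ab},W_{ab}$ be the blocks of $2S,2W$ indexed by $V^a\times V^b$. Since $2|V^0|/n\to1$, Lemma 5 applies to $(S_{00},W_{00})$.

**Estimating the kernel.** Take $g$ as in (12), and $r=r_{2k}=x^{2k}\tilde r$ from Lemma 5. Let $\Gamma$ be the diagonal matrix on $V^0$ with entries $1/\vartheta$ at anchors and zero elsewhere. Define
$$B=S_{10}S_{00}^k,\qquad B'=S_{10}\,\tilde r(S_{00})\,S_{00}^k,\qquad\hat W=B\,\Gamma B'^\top.$$
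The mean of $\hat W$ over the anchors is $S_{10}r(S_{00})S_{01}$. By Lemma 5 and Theorem 6, w.h.p. this mean is within $2\zeta$ of $W_{10}g(W_{00})W_{01}$ in Frobenius norm. By (12) and the law of large numbers for closed walks, the latter is w.h.p. within $\zeta$ of $W_{11}$.

To bound the variance, put $E=S_{00}-W_{00}$ and write
$$S_{00}^k=E^k+\sum_{j<k}S_{00}^{k-1-j}\,W_{00}\,E^j.$$
W.h.p., $\|E\|\le C/\sqrt d$ and the absolute column sums of $E$ are bounded. Also $\|W_{00}y\|_2\le2\|y\|_1/\sqrt n$ for every $y$. Each column of $S_{00}^k$ therefore has squared norm at most $C^k(d^{-k}+1/n)$. Hence each column of $B$ or $B'$ has squared norm at most $C^kd^{-k}$. The anchors are independent, so
$$\mathbb E_\Gamma\|\hat W-\mathbb E_\Gamma\hat W\|_F^2\le\vartheta^{-1}n\,C^kd^{-2k}\le n^{-\varepsilon+o(1)}.$$
Thus $\|\hat W-W_{11}\|_F\le4\zeta$ w.h.p. Let $\hat w_{ij}$ be $n\hat W_{ij}/2$ clipped to $[0,1]$.

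**Computing the density.** Node $i\in V^1$ computes
$$\hat t_i=\sum_\varphi\ \prod_vp_v(Z_{\varphi(v)})\prod_{uv\in T}(S_{11})_{\varphi(u)\varphi(v)}\prod_{uv\in F\setminus T}\hat w_{\varphi(u)\varphi(v)},$$
where $\varphi$ runs over the injections into $V^1$ with $\varphi(o)=i$. Let $t_i^*$ be the same sum with $w$ in place of $\hat w$.

Given the latent variables and the split, $\hat w$ is independent of the edges inside $V^1$. Averaging over these edges gives
$$\mathbb E\Big[\frac1n\sum_{i\in V^1}|\hat t_i-t_i^*|\Big]=O_F\big(\|\hat W-W_{11}\|_F\big).$$
Furthermore, $\mathbb E(t_i^*-t_F(x_i))^2\to0$. Indeed, the conditional mean of $t_i^*$ given $x_i$ is $t_F(x_i)+o(1)$. Pairs of embeddings that meet only at the root contribute $t_F(x_i)^2+o(1)$ to its second moment. Pairs that share $j\ge1$ other vertices share at most $j$ tree edges, and contribute $O_F(d^{-j})$.

Clipping $\hat t_i$ to $[-\|t_F\|_\infty,\|t_F\|_\infty]$ and applying Markov's inequality gives (3) for $\zeta$ small.

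**Resources.** Row $i$ of $B$ and $B'$, restricted to the anchors, is determined by the numbers of walks from each anchor to $i$ that stay in $V^0$ until their last step. The required lengths are at most
$$k'=\lceil(1+2\varepsilon)k+C\rceil.$$
These numbers are computed in $k'$ rounds by exchanging lists of identifiers and counts. Each count has $O(\log n)$ bits. By Chernoff's bound, w.h.p. every ball of radius $k'$ contains at most $C(\vartheta\Delta^{k'}+\log n)\le n^{1-\lambda'+3\varepsilon+o(1)}$ anchors.

In $O_F(1)$ further rounds, node $i$ gathers the edges, the lists and the features, rounded to precision $1/n$, within distance $|V(F)|$. This multiplies the bandwidth by $\Delta^{O_F(1)}=n^{o(1)}$, and the rounding changes the output by $o(1)$. The depth is at most $\lambda\log_dn$. W.h.p. all messages fit in $n^\mu$ bits, and we truncate them otherwise. ∎

### B.4 Proof of Proposition 2

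Let $\mathsf P$ be the law of $H_n$, with one item per vertex and one per pair. For each value $a$ of the advice, put $p_a=\mathbb P(a,\mathcal G)$. When $p_a>0$, apply Lemma 2 with $t=L_n$, $\mathsf Q=\mathsf P(\cdot\mid a,\mathcal G)$, $\beta=1+\log(1/p_a)$, and $\varepsilon/4$ in place of $\varepsilon$.

Let $u$ be the first vertex of $\sigma_0$. The exploration determines $(x_u,\Phi_u^a)$. By Pinsker's inequality and Cauchy–Schwarz, the laws of this pair under $\mathsf Q$ and $\mathsf P$ are at average total variation distance at most
$$\sum_ap_a\sqrt{\eta\,(1+\log(1/p_a))}\le\sqrt{\eta\,(b_n+2)}\longrightarrow0.$$
Theorem 2 applies to each $\Phi^a$, uniformly in $a$. Hence $(x_u,\Phi_u)$ is within $o(1)$ of a mixture of the corresponding laws on $\mathsf T_n$. Lemmas 3 and 4 conclude the proof. ∎

## C Technical or third-party results

**Lemma 6.** *Consider a GNN (2) of depth $L\ge1$ and width $q$, whose input at node $i$ is a function of $(Z_i,\xi_i)$. If its inputs and parameters are bounded by $B\ge1$, then a scheme of depth $L$ and bandwidth $O(qL\log(nqB))$ reproduces its output within $1/n$ at every node.*

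*Proof.* Put $K=3nqB$. Each layer, and the final affine map, is $K$-Lipschitz for the maximum norm. All states are bounded by $BK^L$. Let each node round its state to multiples of $K^{-L-2}$ before sending it. This takes $O(qL\log K)$ bits, and the accumulated error is at most $2/K\le1/n$. ∎

**Theorem 6.** *Under (1), with $d\ge c\log n$, the following hold.*

1. *[23, Theorem 5.2] W.h.p., $\|S-W\|\le C/\sqrt d$.*
2. *[24, Theorem 3.1] The spectrum of $W$ converges in probability to that of $\mathbf S$, for the $\ell^2$ distance after padding with zeros and optimally matching the eigenvalues.*

Both references apply to $W$ with its diagonal removed. That diagonal has operator norm at most $1/n$ and Frobenius norm at most $n^{-1/2}$, so it affects neither statement.
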